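\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Content Moderation, Revenue Models, and Technology: Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the results of Liu, Yildirim, and Zhang (2021) in their model of a single platform with uniformly distributed users. With a perfect filter, an advertising platform moderates over a wider range of preferences than a subscription platform, which in turn does so over a wider range than a social planner. When all three moderate, subscription is the strictest and advertising the most lenient. If accuracy is free, a perfect filter is optimal under subscription and for the planner. It is not optimal under advertising when the cost of having a post removed is close to its lower bound. The proofs rest on two observations. For a user base of fixed size, the marginal user's utility and total welfare are affine in the location of the base. An imperfect filter then yields at most a weighted average of two subscription revenues that a perfect filter can attain. Every step that the original paper checks numerically in proving its propositions is replaced by an argument.

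\bigskip
\noindent{\bf keywords:} content moderation, advertising, subscription, social welfare, filter accuracy
\end{abstract}

\section{Introduction}

A platform that removes extreme posts loses their authors and gains the readers whom those posts drove away. Whether the exchange is worthwhile depends on how the platform is paid. Advertising rewards the number of users, subscription also rewards what the least satisfied user will pay, and a regulator cares about the utility of all of them. The exchange also depends on how often the platform's filter makes mistakes.

\citet{LYZ21}, henceforth LYZ, use one model to answer three questions. How does the revenue source shape moderation? Who wants an accurate filter? How do private choices compare with a social planner's? Their main result is a ranking under a perfect filter (their Propositions 1, 2, and 7). The advertising platform ($A$), the subscription platform ($S$), and the planner ($P$) each moderate exactly when the users' taste for posting, $\alpha$, is below a threshold. The thresholds, and the cutoffs $y$ chosen when all three moderate, satisfy
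\begin{equation}\label{eq:main}
0<\alpha^P<\alpha^S<\alpha^A,\qquad y^{S*}<y^{P*}<y^{A*}.
\end{equation}
Its companion (their Propositions 6 and 8) is that only the advertising platform can strictly prefer an imperfect filter when accuracy is free. We prove these results and, since it takes little more, the remaining three propositions. Our propositions carry LYZ's numbers.

The first simplification is a change of variables. LYZ solve for the marginal user as a function of the cutoff and the fee, so their objectives contain square roots. To locate $\alpha^S$, they substitute the optimal fee and sign two radical expressions by repeated differentiation. We describe a policy by the size and location of its user base instead. Payoffs are then polynomial in size and affine in location, so only the two ends of the market need to be considered. The bounds $0<\alpha^S<\alpha^A$ follow from the sign of $n(1-n)(\alpha-n)$, where $n$ is the size. The inequality $\alpha^P<\alpha^S$, which LYZ check numerically, follows by placing the root of a quadratic between the two thresholds.

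The second simplification concerns technology, where LYZ optimize over five subcases and search a grid of parameters. Their filter keeps a moderate post with probability $\frac12+k$ and an extreme post with probability $\frac12-k$. These numbers add up to one, so subscription revenue is at most an average of two revenues available with a perfect filter. A related argument settles the planner's case. Neither requires finding an optimal policy.

The closest earlier work is LYZ itself, later published as \citet{LYZ22}. Our comparisons refer to the January 2021 version; we have not examined the journal's online appendix, and we know of no other proof. The model, the statements, and the description of user equilibrium are LYZ's. We also keep their use of monotonicity in $\alpha$ to obtain thresholds and of continuity in $k$ for Propositions \ref{p4} and \ref{p5}. None of their results is assumed. Treating participation as the choice variable is a standard device for network goods \citep{Rohlfs,Weyl}, and the contrast between the marginal and the average user goes back to \citet{Spence}. \citet{MQ} and \citet{DHKR} study moderation in different models, centered on advertisers and on community formation, respectively.

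Section \ref{s:model} sets out the model and treats a perfect filter. Section \ref{s:tech} allows errors, Section \ref{s:policy} turns to the planner, and Section \ref{s:end} concludes. All proofs are in the Appendix. The ranking \eqref{eq:main} needs only Lemma \ref{l1} and Propositions \ref{p1}, \ref{p2}, and \ref{p7}.

\section{Model}\label{s:model}

A unit mass of users is spread uniformly over $[0,1]$, with a larger index meaning more extreme posts. The parameters are the taste for posting $\alpha\ge0$, the reading value $v\in(0,\frac12)$, and the cost $c>v$ of having a post removed. These assumptions hold throughout.\footnote{LYZ also impose $c\le\alpha+2v$. We do not need this restriction, and our examples satisfy it.} The platform removes posts above a cutoff $y\in[0,1]$, so $y=1$ means no moderation. If the set of participants is $\mathcal X$, user $x$ obtains from joining
\[
U(x)=\begin{cases}v+\alpha x-\int_{\mathcal X\cap(x,y]}t\,dt&\text{if }x\le y,\\ v-c&\text{if }x>y.\end{cases}
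\]
Given a fee $p\ge0$, the set $\mathcal X$ is an equilibrium if $U\ge p$ on it and $U\le p$ off it. We ignore sets of measure zero. An advertising platform has $p=0$ and earns $\zeta>0$ per user. A subscription platform chooses $y$ and $p$ and earns $p$ per user. A decision maker who is indifferent does not moderate.

Let $G_y(x)=v+\alpha x-(y^2-x^2)/2$ be the utility of $x\le y$ when all of $(x,y]$ joins. It is strictly increasing in $x$.

\begin{lemma}\label{l1}
The equilibrium user base is $\{x\le y:G_y(x)\ge p\}$, and $U=G_y$ on it. If this base is $[x,x+n]$, then the utility of its lowest member and the total utility of its members, before fees, are
\begin{align}
u(x,n)&=v-\frac{n^2}{2}+(\alpha-n)x,\label{eq:u}\\
w(x,n)&=vn+\frac{\alpha n^2}{2}-\frac{n^3}{3}+n\Big(\alpha-\frac n2\Big)x.\label{eq:w}
\end{align}
Both are affine in $x$, so each is a weighted average of its values at $x=0$ and $x=1-n$.
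\end{lemma}

We call $[0,n]$ the \emph{moderate end} and $[1-n,1]$ the \emph{extreme end}. At the extreme end, the lowest member's utility is the inverse demand of an unmoderated platform,
\begin{equation}\label{eq:Q}
Q(n)=v-\frac{n^2}{2}+(\alpha-n)(1-n)=v+\alpha-(1+\alpha)n+\frac{n^2}{2},
\end{equation}
and $w(1-n,n)=\int_0^nQ$. The function $Q$ falls strictly from $Q(0)>0$ to $Q(1)<0$. Write
\[
r=\sqrt{2v},\qquad N=1+\alpha-\sqrt{\alpha^2+1-2v}
\]
for the zeros in $(0,1)$ of $u(0,\cdot)$ and $Q$, respectively.

\subsection{Advertising-Supported Platforms}

Without a fee, the moderate end can hold $r$ users and the extreme end can hold $N$. The platform takes the larger of the two.

\begin{proposition}\label{p1}{\bf\em (Moderation under advertising)}
Let $\alpha^A=\sqrt{2v}$. With a perfect filter, an advertising platform sets $y^{A*}=\sqrt{2v}$ and earns $\zeta\sqrt{2v}$ if $\alpha<\alpha^A$. If $\alpha\ge\alpha^A$, it does not moderate and earns $\zeta N$.
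\end{proposition}

\subsection{Subscription-Supported Platforms}

A subscription platform can charge what its lowest member obtains. Its best revenues at the two ends are
\[
R_0=\max_{0\le n\le1}n\Big(v-\frac{n^2}{2}\Big),\qquad R_1=\max_{0\le n\le1}nQ(n).
\]

\begin{proposition}\label{p2}{\bf\em (Moderation under subscription)}
With a perfect filter, optimal revenue is $\pi^{S*}=\max\{R_0,R_1\}$, and there is a threshold $\alpha^S$ with $0<\alpha^S\le\sqrt{2v/3}<\alpha^A$ such that the following holds. If $\alpha<\alpha^S$, then $y^{S*}=\sqrt{2v/3}$, $p^*=2v/3$, and $\pi^{S*}=(2v/3)^{3/2}$. If $\alpha\ge\alpha^S$, the platform does not moderate, charges
\[
p^*=\tfrac19\Big[(1+\alpha)\sqrt{2(2-3v+2\alpha^2+\alpha)}-2(1-3v+\alpha^2-\alpha)\Big],
\]
and earns $p^*\big(1+\alpha-\sqrt{\alpha^2+1-2(v-p^*)}\big)$.
\end{proposition}

Equation \eqref{eq:u} explains the difference between the two revenue models. Moving a base toward the moderate end helps its lowest member exactly when $n>\alpha$. A platform that charges a fee restricts $n$. It therefore chooses the moderate end less often, and it sets a lower cutoff when it does.

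\subsection{Moderation and the Choice of Revenue Model}

With a perfect filter, advertising earns more than subscription when $\zeta>\overline\zeta=\pi^{S*}/\max\{r,N\}$. If moderation is prohibited, the corresponding rate is $\hat\zeta=R_1/N$.

\begin{proposition}\label{p3}{\bf\em (Which revenue model moderation favors)}
There is $\alpha_1\in(0,\alpha^S)$ such that $\overline\zeta>\hat\zeta$ for $\alpha<\alpha_1$ and $\overline\zeta<\hat\zeta$ for $\alpha_1<\alpha<\alpha^A$.
\end{proposition}

\section{Moderation and Technology}\label{s:tech}

A filter of accuracy $k\in[0,\frac12]$ keeps a post with probability $\sigma(x)$. This equals $h=\frac12+k$ for moderate posts ($x\le y$) and $\ell=\frac12-k$ for extreme posts ($x>y$). Utility becomes
\begin{equation}\label{eq:Uk}
U(x)=v+\sigma(x)\alpha x-(1-\sigma(x))c-\int_{\mathcal X\cap(x,1]}t\,\sigma(t)\,dt.
\end{equation}
The perfect filter is $k=\frac12$. Not moderating now means switching the filter off. The \emph{average extremeness} is the mean index of the surviving posts. Put $d=c-v>0$.

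\subsection{Moderation with an Imperfect Filter}

\begin{lemma}\label{l2}
With the filter on, the equilibrium base is the union of the possibly empty intervals $I=\{x\le y:U_I(x)\ge p\}$ and $J=\{x>y:U_J(x)\ge p\}$, whose members obtain
\begin{equation}\label{eq:IJ}
U_I(x)=hG_y(x)-\ell(d+T),\qquad U_J(x)=\ell G_1(x)-hd,\qquad\text{where }T=\int_Jt\,dt.
\end{equation}
\end{lemma}

Each interval thus resembles a platform from Section \ref{s:model}, with utility scaled by $h$ or $\ell$ and reduced by a constant.

\begin{proposition}\label{p4}{\bf\em (What an imperfect filter removes)}
Let $\alpha<\alpha^S$.
\begin{enumerate}
\item[(i)] For $k$ near $0$, neither platform moderates.
\item[(ii)] For $k<\frac12$ near $\frac12$, both platforms moderate and all the posts they remove are moderate. Average extremeness is nevertheless lower than without moderation.
\item[(iii)] Under advertising, for some $(\alpha,v,c)$, the average in (ii) is also lower than under an optimal policy, at another accuracy, that removes more extreme than moderate posts.
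\end{enumerate}
\end{proposition}

\subsection{Incentives to Improve the Filter}

\begin{proposition}\label{p5}{\bf\em (Higher accuracy and a looser cutoff)}
Let $\alpha<\alpha^S$ and $v_k=v-d\ell/h$. For $k$ near $\frac12$, the optimal cutoffs are $\sqrt{2v_k}$ under advertising and $\sqrt{2v_k/3}$ under subscription. In both cases the cutoff and the average extremeness are strictly increasing in $k$.
\end{proposition}

\begin{proposition}\label{p6}{\bf\em (Choice of accuracy)}
Fix any $\alpha\ge0$ and $v\in(0,\frac12)$, and let accuracy be free.
\begin{enumerate}
\item[(i)] Under advertising, if $c$ is close enough to $v$, some $k<\frac12$ earns strictly more than $k=\frac12$.
\item[(ii)] Under subscription, for every $c>v$, any policy that uses a filter with $k<\frac12$ earns strictly less than $\pi^{S*}$. Hence $k=\frac12$ is optimal, and uniquely so if $\alpha<\alpha^S$.
\end{enumerate}
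\end{proposition}

When $c$ is close to $v$, a slightly leaky filter retains extreme users while hiding almost all their posts. These users count in full toward advertising revenue, but they would pay almost nothing for a subscription.

\section{Moderation and Public Policy}\label{s:policy}

The planner charges no fee and maximizes the total utility of participants. With a perfect filter, the largest values of $w$ at the two ends are
\[
W_0=\max_{0\le n\le1}w(0,n),\qquad W_1=\max_{0\le n\le1}\int_0^nQ=\int_0^NQ.
\]
Here $W_1$ is welfare without moderation.

\begin{proposition}\label{p7}{\bf\em (The planner and the two platforms)}
With a perfect filter, there is a threshold $\alpha^P$ such that the planner sets $y^{P*}=\frac12(\alpha+\sqrt{\alpha^2+4v})$ if $\alpha<\alpha^P$ and does not moderate otherwise. If $\alpha_0$ is the positive root of $\alpha_0(\alpha_0+v)=v\sqrt{2v}$, then
\[
0<\alpha^P<\alpha_0<\alpha^S<\alpha^A.
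\]
For $\alpha<\alpha^P$, the cutoffs satisfy $y^{S*}<y^{P*}<y^{A*}$.
\end{proposition}

By \eqref{eq:w}, moving a base toward the moderate end raises welfare only when $n>2\alpha$, whereas it helps the lowest member as soon as $n>\alpha$. The lowest member dislikes all the other posts, but the average member dislikes only half of them. This suggests why the planner is the most reluctant to moderate. The proof must also account for the different sizes chosen, and that is the role of $\alpha_0$.

\begin{proposition}\label{p8}{\bf\em (The planner's choice of accuracy)}
Suppose that at accuracy $k<\frac12$ a cutoff $y$ gives welfare at least $W_1$. Then the same cutoff gives strictly higher welfare at every $k'\in(k,\frac12]$. Hence optimal welfare is nondecreasing in $k$, and strictly increasing once the planner moderates. If accuracy is free, $k=\frac12$ is optimal.
\end{proposition}

\section{Conclusion}\label{s:end}

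In LYZ's model, moderation with a perfect filter is a choice between the two ends of the market, and an imperfect filter combines two scaled copies of that problem. These facts yield all eight of their propositions without numerical computation. LYZ also report two numerical patterns that are not part of the propositions: subscription revenue is monotone over the whole range of $k$, and advertising favors a perfect filter for large $c$. We make no claim about these. Our first observation uses the uniform distribution and linear utilities, and the second uses the fact that the two survival probabilities sum to one. Other distributions and filters with unequal error rates are natural next cases.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section*{Appendix: Proofs of the Lemmas and Propositions}

\begin{proof}[\bf Proof of Lemma \ref{l1}]
Nobody above $y$ joins, since $v<c$. A user $z\le y$ with a positive mass of participants below her obtains strictly more than one of them, so she joins. The base is therefore empty or an interval ending at $y$. On it $U=G_y$, and elsewhere in $[0,y]$ we have $U\ge G_y$. So the base must be $\{G_y\ge p\}$.

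Conversely, this set is an equilibrium. If it is empty, then $U\le v+\alpha y=G_y(y)<p$. If its lowest member is positive, she obtains exactly $p$, and users below her would obtain no more.

Finally, $u(x,n)=G_{x+n}(x)$. A post at $t$ harms a mass $t-x$ of members, so $w(x,n)=\int_x^{x+n}[v+\alpha t-t(t-x)]\,dt$. Expanding gives \eqref{eq:u} and \eqref{eq:w}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p1}]
A base of size $n$ requires $u(x,n)\ge0$. By Lemma \ref{l1}, either $u(0,n)\ge0$ or $Q(n)\ge0$, so $n\le\max\{r,N\}$. The cutoffs $y=r$ and $y=1$ attain $r$ and $N$. If $r\ne N$, then at the larger size one end value of $u$ is zero and the other is negative, so the optimal location is unique. Since $Q(r)=(\alpha-r)(1-r)$, we have $r>N$ exactly when $\alpha<r$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p2}]
A base $[x,x+n]$ requires $p\le u(x,n)$, and Lemma \ref{l1} gives
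\begin{equation}\label{eq:bound}
n\,u(x,n)\le\max\{R_0,R_1\}\qquad\text{for every }[x,x+n]\subseteq[0,1].
\end{equation}
If $R_0\ne R_1$, equality is possible only at the better end. Put $s=\sqrt{2v/3}$. Then $R_0=s^3$, attained by $y=n=s$ and $p=s^2$. The value $R_1$ is attained by $y=1$ and $p=Q(n_1)$, where $n_1\in(0,N)$ maximizes $nQ(n)$.

Now $R_0$ does not depend on $\alpha$, and
\begin{equation}\label{eq:diff}
nQ(n)=n\Big(v-\frac{n^2}{2}\Big)+n(1-n)(\alpha-n).
\end{equation}
Hence $R_1$ is continuous and strictly increasing in $\alpha$. At $\alpha=0$ the last term is negative, so $R_1<R_0$. At $\alpha=s$, taking $n=s$ gives $R_1\ge R_0$. The two revenues therefore cross exactly once, at some $\alpha^S\in(0,s]$.

For the explicit fee, $n_1$ is the smaller root of the first-order condition $Q(n)=n(1+\alpha-n)$. Thus $n_1=(2+2\alpha-D)/3$ with $D=\sqrt{2(2-3v+2\alpha^2+\alpha)}$, and $p^*=n_1(1+\alpha-n_1)$ is as stated. Solving $Q(n_1)=p^*$ for $n_1$ gives the stated revenue.
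\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p3}]
For $\alpha^S\le\alpha<r$ we have $\overline\zeta=R_1/r<R_1/N=\hat\zeta$. For $\alpha\le\alpha^S$, the rate $\overline\zeta=2v/(3\sqrt3)$ is constant. Writing $n=\theta N$ and using $Q(N)=0$ gives
\[
\hat\zeta=\max_{0\le\theta\le1}\theta(1-\theta)\big(v+\alpha-\theta N^2/2\big).
\]
This is continuous and strictly increasing in $\alpha$, because $N<1$ and $0<dN/d\alpha\le1$. At $\alpha=0$ it is at most $v/4<\overline\zeta$. So the two rates cross exactly once on $(0,\alpha^S)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l2}]
Users above $y$ are unaffected by those below. If all users above $x>y$ join, \eqref{eq:Uk} equals $U_J(x)$. The argument of Lemma \ref{l1} then identifies $J$, which is empty if $\ell=0$. Given $J$, if all of $(x,y]$ joins, \eqref{eq:Uk} equals $U_I(x)$. The same argument identifies $I$.
\end{proof}

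\begin{proof}[\bf Proof of Propositions \ref{p4} and \ref{p5}]
\emph{Low accuracy.} At $k=0$, \eqref{eq:Uk} is half the unmoderated utility, less $d/2$. Users act as on an unmoderated platform with fee $2p+d$. The base is therefore smaller than $N$, and subscription revenue is at most $R_1/2$. For $k<\frac12$, the functions in \eqref{eq:IJ} are strictly increasing in $x$, so the size of the base is continuous in $(k,y,p)$. We may restrict $(y,p)$ to the compact set $[0,1]\times[0,v+\alpha]$. Switching the filter off thus remains strictly better for $k$ near $0$, which is Proposition \ref{p4}(i).

\emph{High accuracy.} For $k$ near $\frac12$ we have $\ell(v+\alpha)<hd$, so $J$ is empty under every policy. Then $U_I=h(G_y-d\ell/h)$, and users act as in Section \ref{s:model} with reading value $v_k$ and fee $p/h$. Because $\alpha<\alpha^S$, at $k=\frac12$ the moderate end is strictly better than both the extreme end and switching the filter off. By continuity this holds for nearby $k$. The base is then $[0,y]$ with $y=\sqrt{2v_k}$ or $y=\sqrt{2v_k/3}$, and average extremeness is $y/2$. Since $v_k$ is strictly increasing in $k$, Proposition \ref{p5} follows. For $k<\frac12$ the filter removes a mass $\ell y>0$ of moderate posts and nothing else. An unmoderated base $[1-n,1]$ has average above $\frac12>y/2$. This is Proposition \ref{p4}(ii).

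\emph{An example.} Take $v=\frac9{32}$, $\alpha=\frac14$, and $c=\frac7{24}$. Here $\alpha(\alpha+v)<v\sqrt{2v}$, so $\alpha<\alpha^S$ by Proposition \ref{p7}, whose proof is independent of this one. At $k=\frac14$, $y=\frac12$, and $p=0$, we get $U_J(\frac12)=0$ and $U_I(0)=\frac1{48}$. Everyone joins, so this cutoff is optimal under advertising. It removes a mass $\frac38$ of extreme posts and $\frac18$ of moderate posts. Average extremeness is $\frac38=\sqrt{2v}/2$, which exceeds the average in (ii). This is Proposition \ref{p4}(iii).
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p6}]
(i) Fix $y$ with $\max\{0,r-N\}<y<r$. Choose the accuracy so that $\ell=\sqrt d$, and let $d\to0$. Then $U_I(0)\to v-y^2/2>0$, so eventually $I=[0,y]$. The length of $J=\{x>y:G_1(x)\ge h\sqrt d\}$ tends to $\min\{N,1-y\}$. The size of the base thus tends to $\min\{y+N,1\}$, which exceeds the perfect-filter optimum $\max\{r,N\}$.

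(ii) Let $I$ and $J$ have lengths $n_I,n_J$ and left endpoints $x_I,x_J$, and omit terms for empty intervals. We may assume $n_I+n_J>0$. Since $\ell,d>0$, \eqref{eq:IJ} gives $p<h\,u(x_I,n_I)$ and $p<\ell\,u(x_J,n_J)$. By \eqref{eq:bound},
\[
p(n_I+n_J)<h\,n_Iu(x_I,n_I)+\ell\,n_Ju(x_J,n_J)\le(h+\ell)\pi^{S*}=\pi^{S*}.
\]
Switching the filter off earns at most $R_1\le\pi^{S*}$, and this inequality is strict if $\alpha<\alpha^S$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p7}]
\emph{Step 1: the two candidates.} By Lemma \ref{l1}, welfare is at most $\max\{W_0,W_1\}$. If $W_0\ne W_1$, equality is possible only at the better end. Let $f(n)=w(0,n)$. Its derivative $v+\alpha n-n^2$ is positive before $y^{P*}$ and negative after it, and
\[
f'(2\alpha)=2(r^2/4-\alpha^2),\qquad f'(r)=r(\alpha-r/2).
\]
If $\alpha>r/2$, then $n=\min\{y^{P*},1\}<2\alpha$, and $W_0=f(n)<W_1$. Indeed, if $n<1$, moving $[0,n]$ to the right strictly raises \eqref{eq:w}; and $f(1)=\int_0^1Q<W_1$. If $\alpha\le r/2$, then
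\begin{equation}\label{eq:yP}
2\alpha\le y^{P*}\le r,\qquad\text{with both inequalities strict if }\alpha<r/2.
\end{equation}
In this case all of $[0,y^{P*}]$ joins under the cutoff $y^{P*}$, so $W_0$ is attained.

\emph{Step 2: a single crossing.} For $0<\alpha<r/2$, differentiate using $f'(y^{P*})=0$ and $Q(N)=0$:
\[
\frac{dW_0}{d\alpha}=\frac{(y^{P*})^2}{2}<v<v+\alpha(1-N)=N-\frac{N^2}{2}=\frac{dW_1}{d\alpha}.
\]
At $\alpha=0$, \eqref{eq:w} gives $W_1<f(N)\le W_0$. Also $\alpha_0<r/2$, because $\frac r2(\frac r2+v)>r^3/2=v\sqrt{2v}$. To obtain $0<\alpha^P<\alpha_0<\alpha^S$, it now suffices to show that $W_1>W_0$ and $R_1<R_0$ at $\alpha=\alpha_0$.

Fix $\alpha=\alpha_0$ and put $a=\alpha/r\in(0,\frac12)$. The defining equation says $\alpha(\alpha+v)=r^3/2$, or $\alpha^2=r^3(1-a)/2$. Substituting in \eqref{eq:Q} gives
\begin{equation}\label{eq:scaled}
\frac{2\alpha Q(\alpha m)}{r^3}=1-(1-a)m-a^3m(2-m).
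\end{equation}
Both remaining steps use $3a-4a^3\le1$, which holds since $1-3a+4a^3=(1+a)(1-2a)^2$.

\emph{Step 3: the planner does not moderate at $\alpha_0$.} Integrate \eqref{eq:scaled} from $0$ to $\mu=1+2a$. Since $\alpha\mu<1$ and $(1-a)\mu^2=1+3a-4a^3\le2$,
\[
\frac{W_1}{r^3}\ge\frac{\mu}{2}-(1-a)\mu^2\Big(\frac14+\frac{a^3}{3}\Big)\ge\frac{1+a}{4}+\frac{a^3}{3}=:\psi(a).
\]
Let $\varphi(b)$ be the value of $W_0/r^3$ when the taste for posting is $br$. Then $\varphi(\frac12)=\frac5{12}=\psi(\frac12)$. For $0<b<\frac12$, Step 2 and \eqref{eq:yP} give
\[
\varphi'(b)=\frac{(y^{P*})^2}{2r^2}=\frac{v+br\,y^{P*}}{2r^2}>\frac14+b^2=\psi'(b).
\]
Hence $\varphi(a)<\psi(a)$, and so $W_0<W_1$.

\emph{Step 4: the subscription platform moderates at $\alpha_0$.} For $\alpha<n<1$, \eqref{eq:diff} gives $nQ(n)<R_0$. For $n=\alpha m$ with $0\le m\le1$, \eqref{eq:scaled} turns the inequality $nQ(n)<R_0$ into
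\[
m-m^2+m^2\big[a-(2-m)a^3\big]<\frac{2}{3\sqrt3}.
\]
If $m\le\frac23$, the bracket is at most $a-\frac43a^3\le\frac13$, so the left side is at most $m-\frac23m^2\le\frac38<\frac2{3\sqrt3}$. If $m>\frac23$, the bracket is strictly increasing in $a$ on $[0,\frac12]$. The left side is then below its value at $a=\frac12$, which is $z-z^3\le\frac2{3\sqrt3}$ with $z=1-m/2>0$. Thus $R_1<R_0$.

Finally, for $\alpha<\alpha^P<r/2$, \eqref{eq:yP} gives $y^{S*}=\sqrt{2v/3}<\sqrt v\le y^{P*}<r=y^{A*}$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p8}]
Hold $I$, $J$, their lengths $n_I,n_J$, and $T$ fixed at their values for $(k,y)$. Put $w_I=\int_IG_y$ and $w_J=\int_JG_1\le W_1$. By \eqref{eq:IJ}, welfare is $\Phi(h)$, where $\Phi$ is the affine function
\[
\Phi(\theta)=\theta\,(w_I-d\,n_J)+(1-\theta)\big(w_J-(d+T)n_I\big).
\]
If $n_I=0$, then $\Phi(h)\le\ell W_1<W_1$, contrary to the hypothesis. So $n_I>0$, and $\Phi(0)<W_1\le\Phi(h)$. It follows that $\Phi$ is strictly increasing.

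Now use the same cutoff at $k'>k$, and mark the new quantities with primes. The condition $\ell G_1\ge hd$ becomes harder to meet, so $J'\subseteq J$ and $T'\le T$. By Lemma \ref{l2}, the new welfare is
\[
\int_0^y\max\{U_I',0\}+\int_y^1\max\{U_J',0\}\ \ge\ \int_IU_I'+\int_JU_J'\ \ge\ \Phi(h')\ >\ \Phi(h).
\]
Switching the filter off gives $W_1$ at every accuracy, so the remaining claims follow.
\end{proof}

\end{document}
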